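# The Topology of CC-Faithful Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract:** A distribution is CC-faithful when its elementary Conditional Independence (CI) statements are exactly those displayed by its concentration graph or by its covariance graph. In the standard connected examples, one of the two graphs is complete or nearly so. We ask which shapes the graphs can have when both are sparse. The answer is governed by the length λ of the longest circle around which a graph can be wrapped. The union of the two graphs of a CC-faithful distribution always has λ ≤ 4. Conversely, every graph with λ < 2 is both the concentration and the covariance graph of a CC-faithful distribution, which can be taken Gaussian after vertices are duplicated. For Gaussian distributions, neither constant can be improved. It follows that a finely triangulated space carries a CC-faithful distribution if and only if its first Betti number is zero. We also obtain a complete criterion for reading the two graphs jointly in a large class of Gaussian models, and we show that recognizing the graphs of CC-faithful distributions is coNP-hard.

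**Keywords:** graphical models; covariance graph; concentration graph; faithfulness; clique complex

**MSC:** 62H22; 62H05; 05C90; 05E45

## 1. Introduction

A graph is most useful as a summary of a distribution when it has few edges and misses no Conditional Independence (CI) statement. For one graph these aims are compatible. Every graph is the concentration graph of a faithful distribution [2], which can be taken Gaussian, and the same holds for covariance graphs [3].

Malouche [1] proposed reading the concentration graph $G$ and the covariance graph $H$ together. A distribution $P$ is *CC-faithful* if

$$\mathbf c(P)=\mathbf s(G)\cup\mathcal T(\mathbf s(H)),\tag{1}$$

that is, if its elementary CI statements are those given by the two global Markov properties. The examples in [1] are the distributions faithful to one graph and the gaussoids for which one graph is a cycle. In the first case the components of the other graph are complete [4]. In the second case, Theorem 3 of [1] implies that the other graph misses at most a matching. Boege, Kahle, Kretschmer and Röttger [5] studied the right side of (1) under the name *double Markov relation*. They showed by small examples that it need not be a semigraphoid, so some pairs of graphs cannot occur.

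We ask the following question. *If both graphs must follow a given geometry, such as a grid or a mesh on a surface, which geometries allow a CC-faithful distribution?*

We introduce the *wrapping length* $\lambda(\Gamma)$ of a graph $\Gamma$ and prove that

$$P\text{ is CC-faithful}\ \Longrightarrow\ \lambda(G\cup H)\le 4,$$

$$\lambda(\Gamma)<2\ \Longrightarrow\ \text{some CC-faithful }P\text{ has }G=H=\Gamma .$$

For every geometry, these implications determine the least possible range of a CC-faithful distribution up to a factor of two and rounding. Fine meshes of the sphere and the projective plane carry such distributions, while those of the torus and the Klein bottle do not. There are also CC-faithful Gaussians whose two graphs are the same bounded-degree expander.

Several tools come from other subjects. Maps to the circle were used by Eilenberg [6] to study unicoherence. Following an interface through triangles is the classical argument for the game of Hex [7], and its relation to the cycle space appears in [8,9]. Products of block-diagonal matrices are a known source of sparse matrices with sparse inverses [10]. The sign change in Section 4 is a form of flux insertion [11]. The chain in Section 5 is a Gaussian analogue of Bravyi's example of spurious topological entanglement entropy (see [12]).

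Section 2 fixes the notation. Section 3 proves the first implication. Section 4 gives the joint reading criterion, and Section 5 proves its completeness and the second implication. Section 6 draws the geometric consequences. Section 7 treats sharpness and complexity.

## 2. Preliminaries

### 2.1. Undirected Graphs

Graphs are finite and simple. We write $x\simeq y$ if $x$ and $y$ are equal or adjacent, and $N[x]=\{y:y\simeq x\}$. A *walk* $C$ of length $|C|=n$ is a sequence $x_0\simeq x_1\simeq\dots\simeq x_n$. A path goes *through* $S$ if all its inner vertices lie in $S$.

The graph $\Gamma^r$ joins distinct vertices at distance at most $r$ in $\Gamma$. A *blow-up* $\hat\Gamma$ of $\Gamma$ is given by a map $\pi$ from a finite set onto the vertices of $\Gamma$, with distinct $x,y$ adjacent when $\pi x\simeq\pi y$. It is *thick* if $|\pi^{-1}(i)|\ge3(\deg i+1)^2$ for every vertex $i$.

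A *cocycle* assigns an integer $\omega(x,y)$ to each pair $x\simeq y$ so that

$$\omega(x,y)+\omega(y,z)=\omega(x,z)\quad\text{whenever }x\simeq y\simeq z\simeq x.$$

In particular $\omega(y,x)=-\omega(x,y)$. Let $\omega(C)$ be the sum of $\omega$ along $C$. The cocycle is *essential* if $\omega(C)\ne0$ for some closed walk $C$. Otherwise it is a *coboundary*, that is, it has the form $\varphi(y)-\varphi(x)$. Essential cocycles exist exactly when the clique complex of $\Gamma$ has positive first Betti number.

**Definition 1.** The *wrapping length* $\lambda(\Gamma)$ is the supremum of the numbers $\ell$ for which some essential cocycle satisfies

$$\ell\,|\omega(C)|\le|C|\quad\text{for all closed walks }C.\tag{2}$$

It is $0$ if there is no essential cocycle.

For $\ell>3$, an *$\ell$-map* sends the vertices to the circle $\mathbb R/\ell\mathbb Z$ so that adjacent vertices are at distance at most $1$. Following the shorter arcs gives each closed walk a winding number. The map is *essential* if some winding number is nonzero.

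**Lemma 1.**

i. *For $\ell>3$, an essential cocycle satisfying (2) exists if and only if an essential $\ell$-map exists.*

ii. *$\lambda(\hat\Gamma)=\lambda(\Gamma)$ for every blow-up.*

iii. *$\lambda(\Gamma^r)\le\lambda(\Gamma)/r$.*

**Proof.** (i) By (2), the weights $1-\ell\omega(x,y)$ have nonnegative sum on every closed walk. Shortest-path distances therefore give a function $\varphi$ with $\varphi(y)-\varphi(x)\le1-\ell\omega(x,y)$. Exchanging $x$ and $y$ gives $|\varphi(y)-\varphi(x)+\ell\omega(x,y)|\le1$. So $\varphi \bmod \ell$ is an $\ell$-map under which $C$ winds $\omega(C)$ times.

Conversely, given an $\ell$-map, count the signed passages through a point outside its image. Triangles cannot wind, so this count is a cocycle. It satisfies (2) because $\omega(C)$ is the winding number.

(ii) An essential cocycle of $\Gamma$ pulls back to one of $\hat\Gamma$, and (2) is preserved. For the converse, choose a representative in each fibre, and let $x^*$ be the one in the fibre of $x$. The representatives induce a copy of $\Gamma$. For $x\simeq y$ the set $\{x,y,x^*,y^*\}$ is a clique, so

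$$\omega(x,y)=\omega(x,x^*)+\omega(x^*,y^*)-\omega(y,y^*).\tag{3}$$

Hence a closed walk and its projection have the same sum, and an essential cocycle has an essential restriction.

(iii) Let $\omega$ be an essential cocycle of $\Gamma^r$ satisfying (2). A walk of length at most $r$ in $\Gamma$ lies in a clique of $\Gamma^r$, so its sum is the value of $\omega$ on its ends. Thus $\omega$ is essential on $\Gamma$. Go $r$ times around a closed walk $C$ of $\Gamma$ and keep every $r$-th vertex. Applying (2) to the result gives $r\ell|\omega(C)|\le|C|$. □

### 2.2. Relations

As in [1], unions are written by juxtaposition. A *couple* $(uv|S)$ consists of distinct $u,v\in V$ and a set $S\subseteq V\setminus uv$, and we put $T=V\setminus Suv$. The relation $\mathbf c(P)$ contains the couples with $u\perp v\mid S$. The relation $\mathbf s(G)$ contains those for which $S$ separates $u$ from $v$ in $G$. The duality $\mathcal T$ exchanges $S$ and $T$. Writing $\mathcal L(G,H)$ for the right side of (1), we have

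$$(uv|S)\notin\mathcal L(G,H)\iff u,v\text{ are joined in }H\text{ through }S\text{ and in }G\text{ through }T.\tag{4}$$

Every distribution satisfies the semigraphoid rule

$$A\perp BD\mid S\iff A\perp B\mid S\ \text{ and }\ A\perp D\mid SB.\tag{5}$$

Consequently $A\perp B\mid S$ holds if and only if $a\perp b\mid S'$ for all $a\in A$, $b\in B$ and $S\subseteq S'\subseteq ABS\setminus ab$ (see [13]). So if $\mathcal L(G,H)\subseteq\mathbf c(P)$, then $A\perp B\mid S$ whenever $S$ separates $A$ from $B$ in $G$, and $A\perp B$ whenever $H$ has no edge between $A$ and $B$.

All Gaussian distributions are regular. If $P$ is Gaussian with covariance matrix $\Sigma$, then

$$(uv|S)\in\mathbf c(P)\iff\det\Sigma_{uS,vS}=0\iff\big((\Sigma_{Suv,Suv})^{-1}\big)_{uv}=0,$$

and $\mathcal L(G,H)\subseteq\mathbf c(P)$ for its two graphs [1,3].

## 3. Limits on the Ability of the Two Graphs to Represent $\mathbf c(P)$

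**Theorem 1.** *If $P$ is CC-faithful with graphs $G$ and $H$, then $\lambda(G\cup H)\le4$.*

The proof needs two lemmas. In this section $P$ is CC-faithful, $U=G\cup H$, and neighborhoods are taken in $U$.

**Lemma 2.** *If $ab$ is an edge of $U$, then $N[a]$ contains both a $G$-path and an $H$-path from $a$ to $b$.*

**Proof.** Put $R=V\setminus N[a]$ and $S=N[a]\setminus ab$.

Suppose that $ab\in H$ and that there is no such $G$-path. Then $a\perp b\mid R$. Since $a\perp R$, rule (5) gives $a\perp b$, a contradiction.

Suppose that $ab\in G$ and that there is no such $H$-path. Then $a\perp b\mid S$. Since $a\perp R\mid Sb$, rule (5) gives $a\perp b\mid SR$, again a contradiction. □

**Lemma 3.** *Let $f:V\to\mathbb R/4\mathbb Z$ be injective, and suppose that vertices adjacent in $U$ have images at distance less than $1$. Put $V_j=f^{-1}([j,j+1))$. Then $V_1\perp V_3\mid V_2$.*

**Proof.** Let $x\in V_1$ and $t=f(x)\in[1,2)$. Let $B_1,B_2,B_3$ be the preimages of $(t,t+1)$, $[t+1,t+2)$ and $[t+2,t+3)$.

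No edge joins $xB_1$ to $B_3$, so $x\perp B_3\mid B_1$. The set $B_1B_3$ separates $x$ from $B_2$, so $x\perp B_2\mid B_1B_3$. Hence $x\perp B_2B_3\mid B_1$. As $t+1<3$ and $t+3\ge4$, rule (5) yields

$$x\perp V_3\mid f^{-1}((t,3)).$$

Combining these statements by (5), for $x\in V_1$ in decreasing order of $t$, proves the lemma. □

**Proof of Theorem 1.** Suppose that $\lambda(U)>4$. By Lemma 1 there is an essential $\ell$-map with $\ell>4$. Rescaling and slightly perturbing it gives a map $f$ as in Lemma 3 and a closed walk $C$ with nonzero winding number. This number is the net number of steps of $C$ from $V_2$ to $V_3$.

Consider the graph formed by the edges of $U$ that have an end in $V_2$. For a component with vertex set $W$, put $W_j=W\cap V_j$ for $j=1,2,3$, and $W_0=V\setminus W$. Choose a component for which the net number of steps of $C$ from $W_2$ to $W_3$ is nonzero.

We have $W=W_1W_2W_3$, and $N[a]\subseteq W$ for every $a\in W_2$. By Lemma 2, $W$ is connected in $H$.

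No edge joins $W_0$ to $W_2$ or $W_1$ to $W_3$. So sending $W_j$ to $j$ is a $4$-map of $U$, under which $C$ has nonzero winding number. Replace each step $ab$ of $C$ by a $G$-path in $N[a]$. This preserves the winding number, because $N[a]$ misses the class opposite to that of $a$. The resulting closed $G$-walk must cross $W_0$. Thus some $u\in W_1$ and $v\in W_3$ are joined in $G$ through $W_0$. By (4) and CC-faithfulness,

$$(uv\,|\,W\setminus uv)\notin\mathbf c(P).\tag{6}$$

On the other hand, no edge joins $R=V_2\setminus W$ to $W$, so $W_1\perp R\mid W_2$. Lemma 3 gives $W_1\perp W_3\mid W_2R$. By (5) we obtain $W_1\perp W_3\mid W_2$, and then $u\perp v\mid W\setminus uv$. This contradicts (6). □

## 4. A Graphical Criterion for Belonging to $\mathbf c(P)$

Now let one graph $\Gamma$ play both roles. By (4), dependence requires a path through $S$ and a path through $T$. We show that, for Gaussians on a large class of graphs, it must travel along the interface between $S$ and $T$.

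**Definition 2.** The couple $(uv|S)$ has a *gallery* in $\Gamma$ if $u$ and $v$ are adjacent, or if there are edges $e_1,\dots,e_k$ between $S$ and $T$ such that

$$u\cup e_1,\quad e_1\cup e_2,\quad\dots,\quad e_{k-1}\cup e_k,\quad e_k\cup v$$

are triangles.

We say that $\Gamma$ has *no square hole* if every cocycle vanishes on every closed walk of length four. This holds if the common neighbors of any two non-adjacent vertices induce a connected or empty graph. Examples are graphs without induced four-cycles and graphs of barycentric subdivisions. By (3), the property passes to blow-ups.

**Theorem 2.** *Let $\Gamma$ have no square hole, and let $P$ be Gaussian with $G,H\subseteq\Gamma$. Then every couple without a gallery belongs to $\mathbf c(P)$.*

We first describe the absence of a gallery by a cocycle. Put $A=Suv$. A *wall* for $(uv|S)$ is a cocycle such that:

- $\omega$ vanishes inside $A$ and inside $T$;
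- $\omega(a,t)\in\{0,1\}$ on edges with $a\in A$ and $t\in T$;
- this value is $1$ when $a=u$ and $0$ when $a=v$.

**Lemma 4.** *A couple without a gallery has a wall. If the couple also lies outside $\mathcal L(\Gamma,\Gamma)$, then $\lambda(\Gamma)\ge2$.*

**Proof.** Call the edges between $A$ and $T$ *cut edges*, and link two of them if they lie in a common triangle. Let $F$ consist of the cut edges at $u$ and all those reachable from them by links.

The set $F$ contains no edge at $v$. Otherwise, take a shortest chain of links from a cut edge at $u$ to one at $v$. It has inner members, since $u$ and $v$ are not adjacent. These avoid $u$ and $v$, and so they form a gallery.

Put $\omega(a,t)=1=-\omega(t,a)$ on $F$, and $\omega=0$ elsewhere. A triangle has either no cut edge or two linked ones, which it traverses in opposite directions. So $\omega$ is a wall.

If the couple lies outside $\mathcal L(\Gamma,\Gamma)$, go from $u$ to $v$ through $T$ and return through $S$. This closed walk has sum $1$, so $\omega$ is essential. Any closed walk $C$ makes equally many steps from $A$ to $T$ as from $T$ to $A$, at most $|C|/2$ of each. Hence (2) holds with $\ell=2$. □

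**Proof of Theorem 2.** Let $\omega$ be a wall and $K=\Sigma^{-1}$. Define $\tilde\Sigma$ and $\tilde K$ by multiplying the $(x,y)$ entries of $\Sigma$ and $K$ by $(-1)^{\omega(x,y)}$ whenever $x\simeq y$. Then

$$(\tilde\Sigma\tilde K)_{xy}=\sum_{w\in N[x]\cap N[y]}(-1)^{\omega(x,w)+\omega(w,y)}\,\Sigma_{xw}K_{wy}.$$

Since there is no square hole, the exponent does not depend on $w$. It is zero when $x=y$. Therefore $\tilde\Sigma\tilde K=I$.

The diagonal blocks indexed by $A$ and by $T$ have not changed. Block inversion, applied to both pairs of matrices, gives

$$K_{AA}-K_{AT}K_{TT}^{-1}K_{TA}=(\Sigma_{AA})^{-1}=K_{AA}-\tilde K_{AT}K_{TT}^{-1}\tilde K_{TA}.$$

We have $K_{uv}=0$, $\tilde K_{uT}=-K_{uT}$ and $\tilde K_{Tv}=K_{Tv}$. So the $(u,v)$ entry of $(\Sigma_{AA})^{-1}$ equals its own negative, and it vanishes. □

## 5. Construction of CC-Faithful Distributions

**Theorem 3.** *Let $\hat\Gamma$ be a thick blow-up of any graph $\Gamma$. There is a Gaussian $P$ with $G=H=\hat\Gamma$ such that no couple with a gallery in $\hat\Gamma$ belongs to $\mathbf c(P)$.*

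Let $V$ be the vertex set of $\hat\Gamma$, and call the vertices of $\Gamma$ *sites*. A *flag* is a triple $(i,c,\tau)$ with $i\in c\subseteq\tau$, where $\tau$ is a clique of $\Gamma$, $|c|\le2$ and $|\tau|\le3$. A site of degree $d$ is the first entry of at most $1+2d+3\binom d2$ flags. By thickness, we can label each $x\in V$ with a flag $(\pi x,c(x),\tau(x))$ so that every flag is used at least twice.

Let $M_1,M_2,M_3$ be $V\times V$ matrices that are block-diagonal for the partitions defined by $\pi$, $c$ and $\tau$, respectively. Take $M_1,M_2$ invertible and $M_3$ positive definite, and put

$$\Sigma=M_1M_2M_3M_2^\top M_1^\top.\tag{7}$$

If $(M_1M_2)_{xy}\ne0$, then $\pi x\in c(y)\subseteq\tau(y)$. Hence $\Sigma_{xx'}\ne0$ implies that $\pi x$ and $\pi x'$ lie in one clique. The matrix $\Sigma^{-1}$ also has the form (7), with factors $M_1^{-\top},M_2^{-\top},M_3^{-1}$. Thus $G,H\subseteq\hat\Gamma$.

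**Lemma 5.** *If $(uv|S)$ has a gallery in $\hat\Gamma$, then $\det\Sigma_{uS,vS}\ne0$ for some matrix of the form (7).*

**Proof.** Call a site *mixed* if its fibre meets both $S$ and $T$. Every other fibre meets exactly one of them, and we speak of an *$S$-site* or a *$T$-site*. A *cell* is either a singleton consisting of a mixed site, or an edge between an $S$-site and a $T$-site.

The projection of any edge between $S$ and $T$ contains a cell. So the gallery gives a sequence

$$c_0=\{\pi u\},\ c_1,\ \dots,\ c_k,\ c_{k+1}=\{\pi v\}$$

in which $c_1,\dots,c_k$ are cells and each $\tau_j=c_j\cup c_{j+1}$ is a clique of size at most three. Choose such a sequence with $k\ge0$ minimal. Then $c_0,\dots,c_k$ are distinct, and so are $c_1,\dots,c_{k+1}$.

For $1\le j\le k$, write $c_j=\{s_j,t_j\}$, where either $s_j=t_j$ is mixed, or $s_j$ is an $S$-site and $t_j$ is a $T$-site. Put $t_0=\pi u$ and $s_{k+1}=\pi v$. Choose elements of $V$ as follows:

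$$p_j\text{ with flag }(t_j,c_j,\tau_j)\quad(0\le j\le k),\qquad q_j\text{ with flag }(s_j,c_j,\tau_{j-1})\quad(1\le j\le k+1).$$

The flags within each list are distinct, so all $2k+2$ elements can be taken distinct.

Let $Y$ be a Gaussian vector with unit variances, with $\operatorname{Cov}(Y_{p_j},Y_{q_{j+1}})=1/2$ for $0\le j\le k$, and with no other correlations. Its covariance matrix is an admissible $M_3$. Let $M_2$ add coordinate $p_j$ to coordinate $q_j$ for $1\le j\le k$. This is admissible because $c(p_j)=c(q_j)$.

Let $M_1$ permute the coordinates within fibres so that

$$p_0\mapsto u,\qquad q_{k+1}\mapsto v,\qquad q_j\mapsto\text{a point of }S,\qquad p_j\mapsto\text{a point of }T\qquad(1\le j\le k).$$

Such a permutation exists. At an $S$-site or a $T$-site, the last two conditions hold automatically once the first two do. A mixed site lies in at most one of $c_1,\dots,c_k$, so it needs only one point of $S$ and one of $T$.

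For $X=M_1M_2Y$, the subvector $X_{Suv}$ consists of

$$Z_0=Y_{p_0}=X_u,\qquad Z_j=Y_{q_j}+Y_{p_j}\quad(1\le j\le k),\qquad Z_{k+1}=Y_{q_{k+1}}=X_v,$$

together with standard normal variables independent of all the others. The covariance matrix of $Z$ is tridiagonal, with entries $1/2$ next to the diagonal. Deleting its last row and first column leaves a triangular matrix. Hence $\det\Sigma_{uS,vS}=\pm2^{-k-1}$. □

**Proof of Theorem 3.** By Lemma 5, each couple with a gallery gives a nonzero polynomial in the free entries of $M_1,M_2,M_3$. The admissible parameters form a nonempty open set, so some choice makes all these polynomials nonzero. Adjacent vertices have a gallery for every $S$, which gives $G=H=\hat\Gamma$. □

Theorems 2 and 3 together show that the criterion is complete.

**Corollary 1.** *Let $\hat\Gamma$ be a thick blow-up of a graph with no square hole. A couple holds for all Gaussians with $G,H\subseteq\hat\Gamma$ if and only if it has no gallery. A CC-faithful Gaussian with $G=H=\hat\Gamma$ exists if and only if every couple outside $\mathcal L(\hat\Gamma,\hat\Gamma)$ has a gallery.*

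The next result needs no assumption on square holes.

**Theorem 4.** *Let $\lambda(\Gamma)<2$.*

i. *Every thick blow-up $\hat\Gamma$ admits a CC-faithful Gaussian with $G=H=\hat\Gamma$.*

ii. *There is a CC-faithful distribution with $G=H=\Gamma$ that has a positive density on the unit cube.*

**Proof.** (i) Take $P$ from Theorem 3. Then $\mathcal L(\hat\Gamma,\hat\Gamma)\subseteq\mathbf c(P)$. Since $\lambda(\hat\Gamma)<2$, Lemma 4 gives a gallery for every other couple, so equality holds.

(ii) Group the variables of each fibre into one random vector. Paths in $\Gamma$ lift to $\hat\Gamma$, and paths in $\hat\Gamma$ project to walks in $\Gamma$. By (4) and the consequence of (5) noted above, the grouped vectors have the relation $\mathcal L(\Gamma,\Gamma)$.

Every atomless standard Borel probability space is Borel isomorphic to $[0,1]$ with Lebesgue measure [14, Theorem 17.41]. Apply such an isomorphism to each group, which changes no CI statement. The Gaussian law is equivalent to the product of the laws of the groups, so its image has a positive density. □

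## 6. Geometries That Carry CC-Faithful Distributions

Let the *range* $\rho(\Gamma)$ be the least integer $r\ge1$ for which some CC-faithful distribution satisfies $\Gamma\subseteq G\cup H\subseteq\Gamma^r$.

**Corollary 2.** *For every graph $\Gamma$,*

$$\lambda(\Gamma)/4\ \le\ \rho(\Gamma)\ \le\ \lfloor\lambda(\Gamma)/2\rfloor+1.$$

**Proof.** If $\lambda(\Gamma)>4r$, take an essential $\ell$-map with $\ell>4r$ and shrink the circle by the factor $r$. This gives an essential $(\ell/r)$-map of every graph between $\Gamma$ and $\Gamma^r$, and Theorem 1 applies. If $\lambda(\Gamma)<2r$, then $\lambda(\Gamma^r)<2$ by Lemma 1, and Theorem 4 applies. □

**Corollary 3.** *Let $X$ be a finite simplicial complex, and let $\Gamma_n$ be the graph of its $n$-th barycentric subdivision.*

i. *If $b_1(X)=0$, both conclusions of Theorem 4 hold for $\Gamma_n$ for every $n\ge1$.*

ii. *If $b_1(X)>0$, then $\rho(\Gamma_n)\to\infty$. In particular, for large $n$ no CC-faithful distribution has $G\cup H=\Gamma_n$.*

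**Proof.** A barycentric subdivision is the clique complex of its graph, so in (i) we have $\lambda(\Gamma_n)=0$. In (ii), for every $\ell>3$ there is a continuous map $X\to\mathbb R/\ell\mathbb Z$ under which some loop winds. By uniform continuity, it restricts to an essential $\ell$-map of $\Gamma_n$ for large $n$. Thus $\lambda(\Gamma_n)\to\infty$. □

If $\Gamma$ has maximum degree $\Delta$, it has a thick blow-up of maximum degree below $3(\Delta+1)^3$. Theorem 4 therefore gives Gaussian examples in which both graphs have bounded degree.

**Example 1.** Join two points of $\{1,\dots,n\}^d$ if they differ by at most one in each coordinate. The unit cubes are cliques, and every closed walk is a sum of closed walks inside them. So $\lambda=0$ and Theorem 4 applies. With periodic boundary conditions and $n\ge5$, the first coordinate is an essential $n$-map. Then neither the graph nor any blow-up of it is the union of the graphs of a CC-faithful distribution.

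**Example 2.** Fix a finite presentation of $SL_3(\mathbb Z)$ with relators of length at most three. By property (T), the corresponding Cayley graphs of $SL_3(\mathbb Z/p)$ are expanders, and finite-index subgroups of $SL_3(\mathbb Z)$ have finite abelianization [15]. A cocycle of such a graph vanishes on the relators. Its values on closed walks at the identity thus define a homomorphism from the congruence subgroup to $\mathbb Z$, which must be zero. So $\lambda=0$. Blowing up with fibres of constant size gives CC-faithful Gaussians whose graphs $G=H$ are bounded-degree expanders.

## 7. A Discussion about the Constants and the Recognition Problem

**Example 3** (the constant 4 is attained). Let $Q$ be the adjacency matrix of the four-cycle with the sign of one edge reversed, so that $Q^2=2I$. Then $\Sigma=2I+Q$ has inverse $(2I-Q)/2$, and $G=H=C_4$. For distinct $u,v,w$, the minor $2Q_{uv}-Q_{uw}Q_{wv}$ has exactly one nonzero term. So the distribution is CC-faithful, in agreement with [1, Corollary 1], and $\lambda(C_4)=4$.

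The proof of Theorem 1 uses only the semigraphoid rule. Below the value $4$, even the gaussoid axioms give no obstruction.

**Proposition 1.** *If $\lambda(\Gamma)<4$, then $\mathcal L=\mathcal L(\Gamma,\Gamma)$ satisfies the semigraphoid, intersection and composition axioms. If moreover $\Gamma$ is a blow-up with fibres of size at least two, then $\mathcal L$ is a gaussoid.*

**Proof.** Every nonempty minimal separator $M$ of two vertices $u,v$ is connected. Otherwise, split it into nonempty parts $M',M''$ with no edge between them. Send the component of $u$ in $\Gamma-M$ to $0$, $M'$ to $1$, $M''$ to $3$, and the rest to $2$. Each vertex of $M$ has neighbors in the components of both $u$ and $v$. So this $4$-map is essential, contrary to $\lambda(\Gamma)<4$.

The three axioms follow from one claim: if exactly one of $(uv|S)$ and $(uv|Sw)$ lies in $\mathcal L$, then neither $(uw|S)$ nor $(uw|Sv)$ does. Put $R=V\setminus Suvw$. As $\mathcal L$ is self-dual, we may assume that $(uv|Sw)\in\mathcal L$ and $(uv|S)\notin\mathcal L$. Then $u,v$ are joined through $S$ and through $Rw$, but not through $R$. So $u,w$ are joined through $R$, and $Sw$ contains a minimal separator $M$ of $u,v$ with $w\in M$. The path through $S$ meets the connected set $M$, so $u,w$ are also joined through $S$. This proves the claim.

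Suppose that weak transitivity fails, so that $(uv|S),(uv|Sw)\in\mathcal L$ and $(uw|S),(vw|S)\notin\mathcal L$. Then $u,v$ are joined through $Sw$ and through $Rw$, but through neither $S$ nor $R$. Replacing $w$ by another vertex of its fibre in one of these paths gives a contradiction. □

**Example 4** (the constant 2 is optimal in Theorem 4(i)). Take cycles $(a_i)_{i\in\mathbb Z_6}$, $(b_j)_{j\in\mathbb Z_{18}}$ and $(c_i)_{i\in\mathbb Z_6}$. Join $b_j$ to $a_j$, $a_{j+1}$, $c_{\lfloor j/3\rfloor}$ and $c_{\lfloor (j+1)/3\rfloor}$.

On the subgraph induced by the $a$'s and $b$'s, the retraction $b_j^*=a_j$ satisfies (3) for every cocycle. So does $b_j^*=c_{\lfloor j/3\rfloor}$ on the subgraph induced by the $b$'s and $c$'s. Hence the sums of a cocycle on the three cycles are $m,3m,3m$ for some integer $m$. If $m=0$, the cocycle is a coboundary on both subgraphs. Their intersection is connected, so it is a coboundary on the whole graph. Applying (2) to the $c$-cycle now gives $\lambda\le2$.

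There is no square hole. A closed walk of length four inside one of the two subgraphs retracts to a hexagon, where its sum is zero. Any other has the form $a,b_j,c,b_l$. Then $l-j\in\{-3,\dots,3\}$ modulo $18$ and $l-j\in\{0,\pm1\}$ modulo $6$. So $b_j\simeq b_l$, and the sum is again zero.

Take $u=a_2$, $v=a_0$ and

$$T=\{a_3,a_4,a_5,c_1,c_3,c_5\}\cup\{b_j:j\equiv3,4,5 \bmod 6\}.$$

The $a$-cycle joins $u$ to $v$ both through $S$ and through $T$. Up to the symmetry $b_j\mapsto b_{j+6}$, $c_i\mapsto c_{i+2}$, a gallery from $u$ can use only the edges $b_2a_3$, $b_2b_3$, $b_2c_1$ and $c_0c_1$. None of these forms a triangle with $v$. By Lemma 4, $\lambda=2$ and the couple has a wall.

This wall pulls back to every blow-up, with $T$ replaced by $\pi^{-1}(T)$. The proof of Theorem 2 then gives a CI statement outside $\mathcal L(\hat\Gamma,\hat\Gamma)$. So no blow-up is the common graph of a CC-faithful Gaussian, although the thick ones define gaussoids by Proposition 1.

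Finally, an exact test cannot run in polynomial time unless P = NP. The reduction borrows the idea of signed assignments from Dinur [16].

**Theorem 5.** *It is coNP-hard to decide whether a graph is both the concentration and the covariance graph of some CC-faithful distribution. The same holds for Gaussian distributions.*

**Proof.** Let $J$ be an instance of graph 3-coloring. For each set $I$ of at most $11$ vertices, let $\Omega_I$ be the set of proper 3-colorings of $J[I]$. Introduce an unknown $x_{I,E}$ for each $E\subseteq\Omega_I$. Impose

$$x_{I,E\cup E'}=x_{I,E}+x_{I,E'}\quad(E\cap E'=\emptyset),\qquad x_{I,E}=x_{I',E^*}+x_{I,\emptyset}\quad(I\subset I'),$$

where $E^*\subseteq\Omega_{I'}$ consists of the extensions of members of $E$. The system has polynomial size, and its solutions are the consistent families of signed measures on the sets $\Omega_I$. A proper coloring of $J$ gives a nonzero solution with values in $\{0,1\}$.

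Conversely, consider a nonzero integer solution with values in $[-2,2]$. Each measure has at most four atoms, and every atom on $I$ extends to an atom on each larger set $I'$. Three vertices suffice to distinguish one atom from the others, so some $I$ with $|I|\le3$ has an atom. Add at most two vertices to $I$ whenever this increases the number of atoms. The process stops after at most three steps, with $|I|\le9$. A fixed atom on $I$ now extends to a unique atom on each $I\cup\{i\}$ and each $I\cup\{i,j\}$. By uniqueness these extensions agree, so they define a proper coloring of $J$.

Every equation has the form $x_a=x_b+x_c$. Build a graph $\Gamma$ from pentagons $C_a$, one for each unknown, which share only their vertex $0=5$. For each equation, add the triangulated disc with vertices $\{(p,q)\in\mathbb Z^2:0\le q\le p\le5\}$ and edge directions $(1,0)$, $(0,1)$, $(1,1)$. Identify $(p,0)$, $(5,p)$ and $(p,p)$ with vertex $p$ of $C_b$, $C_c$ and $C_a$, respectively. Discard loops and repeated edges. Let $\hat\Gamma$ be the smallest thick blow-up.

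If $J$ is colorable, take a nonzero solution with values in $\{0,1\}$. Send vertex $p$ of $C_a$ to $px_a$, and send $(p,q)$ to $px_b+qx_c$, modulo $5$. This is an essential $5$-map. By Lemma 1 and Theorem 1, no CC-faithful distribution has $G=H=\hat\Gamma$.

Now let $J$ be non-colorable, and let $\omega$ satisfy (2) with $\ell>5/3$. The integers $x_a=\omega(C_a)$ solve the system and lie in $[-2,2]$, so they vanish. Thus $\omega$ is a coboundary on the union of the pentagons. It is also a coboundary on each disc, and the potentials can be matched along the connected boundary of the disc. So $\omega$ is not essential. Hence $\lambda(\Gamma)\le5/3$, and Theorem 4 gives a CC-faithful Gaussian with $G=H=\hat\Gamma$. □

## 8. Conclusions

A CC-faithful distribution can have both graphs sparse. Up to a bounded change of scale, the only obstruction is a long circle around which the graphs wrap. For Gaussians on thick blow-ups without square holes, galleries give the exact answer. For arbitrary distributions with $2\le\lambda\le4$, and for prescribed pairs with $G\ne H$, we have not given an exact characterization. We also do not know whether Theorem 2 holds for all distributions that are globally Markov to both graphs.

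## 9. Notations

- $T=V\setminus Suv$ for a couple $(uv|S)$.
- $\mathcal L(G,H)=\mathbf s(G)\cup\mathcal T(\mathbf s(H))$.
- $x\simeq y$ means that $x$ and $y$ are equal or adjacent.
- $\hat\Gamma$ is a blow-up of $\Gamma$, and $\Gamma^r$ is its $r$-th power.
- $\lambda(\Gamma)$ is the wrapping length, $\rho(\Gamma)$ is the range, and $b_1$ is the first Betti number.
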